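# How Much Rank Do Frozen Keys Cost? Softmax Closure Rank for Gaussian Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much rank a query LoRA update needs in order to attend to any $s$ of $n$ tokens when the keys are frozen. With freely chosen keys, rank $2s$ suffices. For Gaussian keys in dimension $d$ and fixed $s$, we show that the softmax closure rank is $\min\{(n/d)^s,\log n\}$, up to factors polylogarithmic in that quantity. In particular, keys that reach half of all score directions require rank at least $2^s$ once $n$ is large. The lower bounds allow the update to depend on the keys and assume no margin or weight bound. We obtain the exact order for single-token attention at polylogarithmic $n/d$, for long contexts with $s\ge2$, and for the rank that halves the attention KL error at fixed $n/d$.

## 1 Introduction

A query LoRA update (Hu et al., 2022) can produce only the scores that the frozen keys make available. Anonymous (2026) captures this restriction in the *relative softmax closure rank* $r^L_{\rm cl}$. This is the least rank at which score matrices with columns in a subspace $L$ can approach a target attention pattern. That paper computes it for a subspace built from Walsh characters, where saturation lowers the rank from $k$ to $k-\lfloor k/3\rfloor$.

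The role of $L$ itself is left unexamined. Without the restriction, sparse attention is cheap: keys on the moment curve let a rank-$2s$ update attend to any $s$ tokens, however long the context. This leads to our question: how much of that saving survives when $L$ is a typical subspace?

**Results and contributions.** Let $\alpha=n/d$ be the number of tokens per key dimension.

1. Theorem 3.1 places the closure rank between about $\alpha^s$ and $(C\alpha\log2\alpha)^s$, until it nears $\log n$.
2. Theorem 4.1 gives the obstruction. A low-rank update selects at most about a fraction $r/\alpha^s$ of the $s$-sets, because each attended token divides the usable dimension by $\alpha$.
3. Section 5 constructs updates from faces of the key polytope. These give the exact order for single tokens (Theorem 5.3) and two-sided rank–error curves (Theorem 6.1).
4. For $s\ge2$ and $\alpha\ge(s\log n)^5$, the closure rank is $\Theta(s\log n)$ (Theorem 7.1).

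**Positioning relative to prior work.** The rank-$2s$ construction is classical (Gale, 1963; Wang et al., 2026), and the $O(s\log n)$ upper bound is the neighborliness of Gaussian polytopes (Donoho & Tanner, 2009). The closest lower-bound tool is the information-dimension bound of Montanari & Zhou (2022), which essentially contains our case $s=1$ with fixed $\alpha$. Our main new step is to control the approximate normal cones of all low-dimensional projections at once, so that the loss can be compounded over the $s$ tokens. Section 8 gives further comparisons.

## 2 Problem Formulation

Let the rows $k_1,\dots,k_n$ of $K$ be independent $N(0,I_d)$ vectors, with $d<n$. Put
$$\alpha=n/d,\qquad \ell=\log n,\qquad L=\Pi_nK\mathbb R^d,$$
where $\Pi_n$ subtracts the mean of a score vector. Then $L$ is a uniformly random $d$-dimensional space of centered scores. Any other mean and nonsingular covariance for the keys give the same law for $L$.

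There is one context for each $s$-element set $S\subseteq[n]$, and its target attention is uniform on $S$. As in the Walsh families of Anonymous (2026), contexts are one-hot and pretrained scores are zero. A rank-$r$ update therefore assigns an arbitrary query $q_S$ to each context, subject to all queries lying in one $r$-dimensional subspace $V\subseteq\mathbb R^d$. The best attention error is
$$\mathcal E_r=\inf_{\dim V\le r}\ \mathbb E_S\inf_{q\in V}\mathrm{KL}\big(\mathrm{unif}_S\,\|\,\operatorname{softmax}(Kq)\big),$$
with $S$ uniform. Note that $\mathcal E_0=\log(n/s)$.

Write $R_s$ for the $L$-relative closure rank of this family. It is the least $r$ for which some sequence of score matrices of rank at most $r$, with columns in $L$, converges to the targets after columnwise softmax.

We use three notions of success for a query $q$ with scores $\langle q,k_i\rangle$.

- It **exposes** $S$ if $S$ is exactly the set of highest-scoring tokens.
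- It **retrieves** $S$ if every token in $S$ scores strictly above every token outside $S$.
- It **$\varepsilon$-selects** $S$ if fewer than $n^{1-\varepsilon}$ tokens score at least the average score on $S$.

For fixed $s$ and large $n$, each notion implies the next. A subspace has one of these properties for $S$ if one of its queries does.

If $V$ exposes every $s$-set, scaling the queries shows that $R_s\le\dim V$. Conversely, if $R_s\le r$, a late term of the approximating sequence gives a subspace of dimension at most $r$ that retrieves every $s$-set. Here we use that $\Pi_nK$ is almost surely injective.

"With high probability" means with probability tending to one as $n\to\infty$, uniformly over the stated range of $d$. The letter $C$ denotes an absolute constant.

## 3 Closure Rank of Gaussian Keys

**Theorem 3.1 (Closure-rank bounds).** *Fix $s\ge1$ and $\varepsilon\in(0,1)$. There is $c=c(s,\varepsilon)>0$ such that, for $101s\ell\le d<n$, with high probability*
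$$\boxed{\ \min\Big\{(1-\varepsilon)\alpha^s,\ \frac{c\,\ell}{\log\ell}\Big\}\ \le\ R_s\ \le\ \min\big\{(C\alpha\log2\alpha)^s,\ 101s\ell\big\}.\ }$$

For fixed $\alpha>1$, the rank stays bounded as $n$ grows, although the keys are random. Its dependence on $s$, however, is exponential. Taking $d=n/2$ and $\varepsilon<2^{-s}$ gives $R_s\ge2^s$, against $2s$ for unrestricted scores.

The upper bounds expose every set, and the lower bound rules out retrieval. The same estimates therefore hold for the least dimension of a linear projection under which $n$ Gaussian points are the vertices of an $s$-neighborly polytope. The proof is in Appendix C.

## 4 How Many Sets Can a Rank-$r$ Update Select?

**Theorem 4.1 (Selection bound).** *Fix $s\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for $1<\alpha\le\ell$, with high probability every subspace of dimension $1\le r\le c\ell/\log\ell$ $\varepsilon$-selects at most a fraction*
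$$(1+\varepsilon)\,r\,\alpha^{-s}$$
*of the $s$-sets.*

To see the mechanism, project the keys onto $V$. The queries that nearly maximize the score of token $i$ lie near a subspace $V_i\subseteq V$. A large $V_i$ forces the projected key close to a boundary stratum of high codimension. The choice of $V$ has only $dr$ parameters with which to arrange such coincidences, and we prove that $\sum_i\dim V_i$ is at most about $dr$. The average $V_i$ thus has dimension at most about $r/\alpha$.

This estimate holds for all subspaces simultaneously, so it applies again inside $V_i$. After $s$ steps the average dimension is at most about $r/\alpha^s$, while each selected set must leave dimension at least one. Appendix A gives the proof.

## 5 Low-Rank Updates from Faces

Call a nonempty proper subset of $[n]$ a *face* if some query in $\mathbb R^d$ exposes it. The keys of a face are almost surely affinely independent. Scores on a face can therefore be prescribed freely, which makes the moment curve available there.

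**Proposition 5.1 (Rank from a face cover).** *Given $f$ faces, some subspace of dimension at most $(2s-1)f+1$ exposes every $s$-set contained in one of them.*

A facet has $d$ tokens, so rank $2s$ already exposes a fraction $(1-o(1))\alpha^{-s}$ of the sets. The base $\alpha$ in Theorem 4.1 is therefore exact. To cover more sets, we need many large faces with controlled overlaps.

**Proposition 5.2 (A partition into faces).** *Let $1<\alpha\le\ell$ and $u=\lceil400\alpha\rceil$. Fix $u$ key coordinates, and color each token by which of them is largest. Each color class is a face with probability at least $1-n^{-1/2}$, for large $n$.*

**Theorem 5.3 (Single-token attention).** *Fix $B\ge1$. For $1<\alpha\le\ell^B$, with high probability*
$$R_1=\Theta\big(\min\{\alpha,\ \ell/\log\ell\}\big).$$

Taking $\alpha\approx\ell$ shows that, for $s=1$, the range of ranks in Theorem 4.1 is optimal up to its constant. Proofs are in Appendices B and C.

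## 6 Rank–Error Curves

The obstruction concerns typical sets, so it also controls the average KL error.

**Theorem 6.1 (Rank–KL bounds).** *Fix $s\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for $1<\alpha\le\ell$, with high probability every $r\le c\ell/\log\ell$ satisfies*
$$1-\frac r{\alpha^s}-\varepsilon\ \le\ \frac{\mathcal E_r}{\mathcal E_0}\ \le\ \exp\Big(-\frac{\lfloor r/(2s)\rfloor}{(401\alpha)^s}\Big)+\varepsilon.$$

For fixed $\alpha$, halving the initial error thus takes rank of order $\alpha^s$, with constants depending only on $s$. Far below this scale, the best update is almost no better than uniform attention. The proof is in Appendix C.

## 7 Long Contexts

When $\alpha$ is large, the factor $\log\ell$ in Theorem 3.1 disappears for $s\ge2$. Here $s$ may grow with $n$.

**Theorem 7.1 (Closure rank in long contexts).** *If $s\ge2$, $d\ge101s\ell$ and $\alpha\ge(s\ell)^5$, then with high probability*
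$$s\ell/50\le R_s\le101s\ell.$$

The upper bound uses a coordinate subspace chosen before seeing the keys. In this regime, learning the column space of the update saves at most a constant factor. The lower bound is proved in Appendix D.

## 8 Related Work

**Top-$s$ retrieval and softmax bottlenecks.** Wang et al. (2026) show that freely chosen embeddings need dimension $2s$. Weller et al. (2025) give packing lower bounds under a prescribed margin, and these vanish as the margin tends to zero. Basri & Jacobs (2026) study which top-token probabilities a low-dimensional softmax layer can produce. We optimize the subspace over frozen keys and impose no margin.

**Projections of point sets.** Donoho & Tanner (2009) count faces after a random projection. Rörig & Sanyal (2009) give topological obstructions to preserving skeleta of product-type polytopes. For fixed $r$ and $\alpha$, Montanari & Zhou (2022) prove that every limiting law of an $r$-dimensional projection of Gaussian data has information dimension at least $r(1-1/\alpha)$. Our union bound uses the same balance between parameters and codimension. Lemma A.1 is a quantitative version of the classical dimension bound for singular points of convex bodies (Anderson & Klee, 1952).

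**Associative memory.** Barnfield et al. (2026) and Giorlandino et al. (2026) find capacity thresholds when both inputs and outputs are random, the latter also under rank constraints proportional to $d$. Our contexts are unconstrained, which isolates the cost of the keys.

## 9 Limitations

The results are asymptotic, and the lower bound of order $\alpha^s$ needs a very large $n$. For $s\ge2$, we do not close the factor $(\log\alpha)^s$ in the exact closure rank, or the factor $\log\ell$ before the long-context regime begins. The keys are Gaussian and the pretrained scores are zero. The lower bounds hold for any hidden representations, since all queries lie in the range of the update. The constructions use one-hot contexts and may require very large weights.

## 10 Conclusion

The score space in the definition of closure rank can change the cost of sparse attention from linear to exponential in the number of attended tokens. For Gaussian keys, each further token multiplies the required rank by roughly $n/d$, until the rank approaches that of a random projection.

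## Guide to the Appendix

Appendix A proves the selection bound and Appendix B gives the constructions. Appendix C combines them, and Appendix D treats long contexts.

Throughout, $n$ is sufficiently large, $|\cdot|$ is the Euclidean norm, and $P_V$ is orthogonal projection onto $V$. We use two standard facts. First, $\|K\|_{\rm op}\le3\sqrt n$ with high probability. Second, for $\eta\le1$, any subset of the unit ball of an $N$-dimensional normed space contains an $\eta$-net of itself with at most $(3/\eta)^N$ points.

## A Proof of the Selection Bound

**Lemma A.1 (Approximate normal spaces).** *Let $J\subset\mathbb R^m$ be finite and nonempty, let $h(q)=\max_{y\in J}\langle q,y\rangle$, and let $\delta,\tau>0$. There are subspaces $W_J(x)\subseteq\mathbb R^m$, one for each $x\in\mathbb R^m$, with the following properties.*

*(a) If $\operatorname{dist}(x,J)\le\delta$, $|q_0|\le1$ and $\langle q_0,x\rangle\ge h(q_0)-\delta$, then $\operatorname{dist}(q_0,W_J(x))\le17m\sqrt\tau$.*

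*(b) For $g\sim N(0,I_m)$ and every integer $j\ge1$, $\Pr(\dim W_J(g)\ge j)\le(m\delta/\tau)^j$.*

*Proof.* Define
$$f_x(q)=\frac{h(q)-\langle q,x\rangle}{\delta},\qquad\varphi(x)=\delta\log\int_{|q|\le1}e^{-f_x(q)}\,dq.$$
Let $\mu_x$ be the probability measure on the unit ball with density proportional to $e^{-f_x}$. Then $\nabla\varphi(x)$ is its mean and $\nabla^2\varphi(x)=\operatorname{Cov}(\mu_x)/\delta\succ0$. Let $W_J(x)$ be spanned by the covariance eigenvectors with eigenvalue at least $\tau$.

(a) The hypotheses give $f_x\ge-1$ on the ball and $f_x(q_0)\le1$. Put $\lambda=1/(m+2)$ and $Tq=(1-\lambda)q+\lambda q_0$. The map $T$ sends the ball into itself, and convexity gives $f_x(Tq)\le f_x(q)+2\lambda$.

For a unit vector $v\perp W_J(x)$, let $w(q)=\langle v,q-\nabla\varphi(x)\rangle$, which has mean zero under $\mu_x$. Restricting to the image of $T$ and changing variables gives
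$$\tau\ge\int w^2\,d\mu_x\ge(1-\lambda)^me^{-2\lambda}\int w(Tq)^2\,d\mu_x(q)\ge e^{-2}\lambda^2w(q_0)^2.$$
Thus $|w(q_0)|\le3em\sqrt\tau$. The same argument bounds $|w(0)|$, because $f_x(0)=0$. Subtracting gives $|\langle v,q_0\rangle|\le17m\sqrt\tau$.

(b) If $\dim W_J(x)\ge j$, the $j$th elementary symmetric function of the eigenvalues of $\nabla^2\varphi(x)$ is at least $(\tau/\delta)^j$. This function is the sum of the $j\times j$ principal minors.

Fix a set $I$ of $j$ coordinates and the values of the other coordinates. By strict convexity, $x_I\mapsto\nabla_I\varphi(x)$ is injective. Its image lies in $[-1,1]^j$ and its Jacobian is the minor indexed by $I$. That minor therefore has Lebesgue integral at most $2^j$ in $x_I$. The Gaussian density on $\mathbb R^j$ is below $2^{-j}$, so each minor has expectation at most one. There are at most $m^j$ minors, and Markov's inequality finishes the proof. ∎

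**Lemma A.2 (One token divides the dimension).** *Fix $\varepsilon\in(0,1)$ and $a\ge1$. There are $b=b(\varepsilon,a)\ge a$ and $c>0$ such that the following holds with high probability for $1<\alpha\le\ell$.*

*Let $V$ be any subspace of dimension $m\le c\ell/\log\ell$. Let $T\subseteq[n]$ be any nonempty set with $|P_Vk_i|\le\ell^a$ for all $i\in T$. Then there are subspaces $V_i\subseteq V$, $i\in T$, such that*
$$\sum_{i\in T}\dim V_i\le(1+\varepsilon)dm,$$
*and every $q\in V$ with $|q|\le1$ satisfies*
$$\langle q,k_i\rangle\ge\max_{j\in T}\langle q,k_j\rangle-\ell^{-b}\quad\Longrightarrow\quad\operatorname{dist}(q,V_i)\le\ell^{-a}.$$

*Proof.* The case $m=0$ is trivial. Choose $b$ with $(1+\varepsilon/2)(b-2a-6)\ge b+3$. Put $\delta=\ell^{-b}$ and $\tau=\ell^{-2a-3}$, and use Lemma A.1 with parameters $3\delta$ and $\tau$. Since $m\le\ell$,
$$17m\sqrt\tau\le\ell^{-a},\qquad 3m\delta/\tau\le\ell^{2a+5-b}.$$

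*Finite nets.* Let $\mathcal U$ be an operator-norm $\delta\ell^{-2}$-net of the $d\times m$ matrices with orthonormal columns, of size at most $(3\ell^{b+2})^{dm}$. Let $\mathcal N$ be a $\delta$-net of the ball of radius $\ell^a$ in $\mathbb R^m$. For small $c$, we have $|\mathcal N|\le(3\ell^{a+b})^m\le\sqrt n\le d$.

Fix $U'\in\mathcal U$ and a nonempty $J\subseteq\mathcal N$. The variables $D_i=\dim W_J(U'^\top k_i)$ are independent. With $t=\ell^{b-2a-6}$, Lemma A.1(b) gives
$$\mathbb E\,t^{D_i}\le1+\sum_{j\ge1}\ell^{-j}\le1+2/\ell.$$
As $n/\ell\le d$,
$$\Pr\Big(\sum_{i=1}^nD_i>(1+\varepsilon/2)dm\Big)\le e^{2d}\ell^{-(b+3)dm}.$$
The union bound over $U'$ and $J$ is at most $(6e^2/\ell)^{dm}$, whose sum over $m\ge1$ tends to zero. Assume that none of these events occurs.

*Arbitrary subspaces.* Let $U$ be an orthonormal basis matrix for $V$, and let $U'\in\mathcal U$ be nearest to it. Put $x_i=U^\top k_i$ and $x_i'=U'^\top k_i$. Then
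$$\sum_i|x_i-x_i'|^2\le9nm\delta^2\ell^{-4}.$$
At most $9d/\ell^2$ tokens therefore have $|x_i-x_i'|>\delta$. Set $V_i=V$ for these tokens, at a total cost of at most $\varepsilon dm/2$ dimensions.

Let $J$ consist of a nearest point of $\mathcal N$ to each $x_j$, $j\in T$. For the remaining $i\in T$, set $V_i=UW_J(x_i')$. The dimension bound follows. For such $i$ we have $\operatorname{dist}(x_i',J)\le2\delta$. A query satisfying the hypothesis of the implication has
$$\langle U^\top q,x_i'\rangle\ge\max_{y\in J}\langle U^\top q,y\rangle-3\delta.$$
Lemma A.1(a) gives the conclusion. ∎

*Proof of Theorem 4.1.* Choose $\varepsilon'>0$ with $(1+\varepsilon')^s\le1+\varepsilon/2$, and put $A=s+2$. Define exponents backwards by
$$a_s=A,\qquad b_j=b(\varepsilon',a_j),\qquad a_{j-1}=b_j+A+1.$$
Both sequences decrease in $j$. Take $c$ small enough, and assume the conclusion of Lemma A.2 for each of $a_1,\dots,a_s$. Put $\delta_0=\ell^{-b_1}/(2s)$.

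*Typical tokens.* Given $V$, let $T$ contain the tokens $i$ for which $|P_Vk_i|\le\ell^A$ and at least $n^{1-\varepsilon}$ tokens $j$ satisfy $|P_V(k_j-k_i)|\le\delta_0$.

Since $\sum_i|P_Vk_i|^2\le9nr$, at most $9n\ell^{1-2A}$ tokens fail the first condition. For small $c$, the ball of radius $\ell^A$ in $V$ splits into at most $(6\ell^A/\delta_0)^r\le n^{\varepsilon/2}$ cells of diameter at most $\delta_0$. So at most $n^{1-\varepsilon/2}$ further tokens fail the second condition. The fraction of $s$-sets not contained in $T$ is thus $o(\ell^{-s})$, which is $o(r\alpha^{-s})$.

*Nested subspaces.* Apply Lemma A.2 with $a_1$ to $V$ and $T$, obtaining subspaces $V_{i_1}$. Apply it with $a_2$ to each $V_{i_1}$ and the same $T$, obtaining $V_{i_1i_2}$, and continue. Then
$$\sum_{(i_1,\dots,i_s)\in T^s}\dim V_{i_1\cdots i_s}\le(1+\varepsilon/2)\,d^sr.\tag{1}$$

*Selected sets leave a dimension.* Suppose a unit query $q\in V$ $\varepsilon$-selects $S=\{i_1,\dots,i_s\}\subseteq T$, listed in any order. Let $h=\max_{j\in T}\langle q,k_j\rangle$. At least $n^{1-\varepsilon}$ tokens score at least $h-\delta_0$, so the average score on $S$ exceeds $h-\delta_0$. No score on $S$ exceeds $h$. Hence each is at least $h-s\delta_0$.

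Let $q_j$ be the projection of $q$ onto $V_{i_1\cdots i_j}$, with $q_0=q$. We claim that $|q-q_j|\le j\ell^{-a_j}$. For $j=1$ this follows from $s\delta_0\le\ell^{-b_1}$. For $j\ge2$, induction gives
$$\max_{i\in T}\langle q_{j-1},k_i\rangle-\langle q_{j-1},k_{i_j}\rangle\le s\delta_0+2s\ell^{A-a_{j-1}}\le\ell^{-b_j}.$$
Lemma A.2 then gives $|q_{j-1}-q_j|\le\ell^{-a_j}$, which proves the claim. In particular $q_s\ne0$.

Each selected $S\subseteq T$ therefore contributes at least $s!$ to (1). Divide by $s!\binom ns=(1-o(1))n^s$ and add the sets not contained in $T$. ∎

## B Constructions

*Proof of Proposition 5.1.* Choose $w_1$ so that the numbers $t_i=\langle w_1,k_i\rangle$ are distinct. Let $q_F$ expose a face $F$. By affine independence, for $2\le j\le2s$ there is $w_j$ such that $\langle w_j,k_i\rangle-t_i^j$ is constant on $F$. For an $s$-set $S\subseteq F$, write
$$-\prod_{i\in S}(t-t_i)^2=-t^{2s}+\sum_{j=0}^{2s-1}c_jt^j,\qquad q_S=(\Lambda q_F-w_{2s})+\sum_{j=1}^{2s-1}c_jw_j.$$
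Within $F$, the maximizers of $q_S$ are exactly $S$. One sufficiently large $\Lambda$ puts all tokens outside $F$ below them, for every $S\subseteq F$. Each face uses $2s-1$ vectors besides the shared $w_1$. ∎

The next lemma is a standard use of Gordon's theorem (compare Chandrasekaran et al., 2012). Below, $z$ denotes a standard Gaussian vector or scalar.

**Lemma B.1 (Reaching a convex set).** *Let $\Xi$ be an $n\times p$ standard Gaussian matrix and let $\mathcal C\subseteq\mathbb R^n$ be a fixed nonempty convex set. If $\mathbb E\operatorname{dist}(\sigma z,\mathcal C)^2\le\sigma^2p/4$ for some $\sigma>0$, then the range of $\Xi$ meets $\mathcal C$ with probability at least $1-e^{-p/50}$.*

*Proof.* Let $\Omega$ be the set of unit vectors $\lambda$ with $\langle\lambda,y\rangle\le0$ for all $y\in\mathcal C$. If the range misses $\mathcal C$, separation gives $\lambda\in\Omega$ with $\Xi^\top\lambda=0$. For a nonempty closed subset $\Omega$ of the sphere, Gordon (1988) proves
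$$\mathbb E\min_{\lambda\in\Omega}|\Xi^\top\lambda|\ge\frac p{\sqrt{p+1}}-\mathbb E\max_{\lambda\in\Omega}\langle\lambda,z\rangle.$$
Every $\lambda\in\Omega$ satisfies $\langle\lambda,z\rangle\le\operatorname{dist}(\sigma z,\mathcal C)/\sigma$, so the right side is at least $\sqrt p/5$. The minimum is 1-Lipschitz in $\Xi$, and Gaussian concentration applies. ∎

To expose $F$, we take $\sigma=1$, choose $v\in\mathbb R^n$, and let $\mathcal C$ consist of the $y$ with $y+v=0$ on $F$ and $y+v<0$ off $F$. Then
$$\operatorname{dist}(z,\mathcal C)^2=\sum_{i=1}^n(z_i+v_i)_+^2+\sum_{i\in F}(z_i+v_i)_-^2.\tag{2}$$
For $v_i=-t$ with $t\ge0$, we have $\mathbb E(z-t)_+^2\le e^{-t^2/2}/2$. Hence a fixed set $F$ is exposed using the first $p$ coordinates, with probability at least $1-e^{-p/50}$, whenever
$$|F|(1+t^2)+ne^{-t^2/2}/2\le p/4.\tag{3}$$

*Proof of Proposition 5.2.* Let $F$ be the class of the first coordinate. Write $\phi$ and $Q$ for the Gaussian density and upper tail, and define $\tau$ by $Q(\tau)=1/u$. Then $2\le\tau\le\sqrt{2\log u}$.

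Put $v_i=\tau(k_i(1)-\tau)$. Condition on the $u$ chosen coordinates, and let $\Xi$ contain the other $p=d-u\ge d/2$ coordinates. If $\Xi w\in\mathcal C$, then $\tau e_1+w$ exposes $F$. We first bound the unconditional mean of (2), per token.

Mills' inequality gives $\phi(\tau)/\tau\le2/u$, so $v_i$ has density at most $2e^{-y}/u$ at $y$. Therefore
$$\mathbb E(z+v_i)_+^2\le\frac2u\,\mathbb E\int(z+y)_+^2e^{-y}\,dy=\frac{4\sqrt e}u\le\frac7u.$$
Let $M$ be the maximum of $u$ standard Gaussians. By symmetry among the coordinates,
$$\mathbb E\big[\mathbf 1_{i\in F}(z+v_i)_-^2\big]\le\frac{1+\mathbb E\,\tau^2(\tau-M)_+^2}u.$$
The function $g(x)=\log\Pr(M\le\tau-x)$ is concave, with $g(0)\ge-2$. For $x\ge0$ we have $Q(\tau-x)\ge Q(\tau)e^{\tau x-x^2/2}$, so $g(4/\tau)\le-e^2<-6$. Concavity now gives $\Pr(\tau(\tau-M)\ge y)\le e^{-y}$ for $y\ge4$. Thus $\mathbb E\,\tau^2(\tau-M)_+^2\le17$.

The mean of (2) is therefore at most $25n/u\le d/16$. Its expectation over $z$ alone is a sum of $n$ independent variables, each with variance $O(\tau^8)$. By Chebyshev's inequality, this sum exceeds $d/8\le p/4$ with probability $O(\tau^8\ell^2/n)$. Lemma B.1 finishes the proof, since $F$ is empty or all of $[n]$ with probability at most $2e^{-n/u}$. ∎

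## C Closure-Rank and Rank–Error Proofs

*Proof of Theorem 3.1.* For $\alpha\le\ell$, a subspace of dimension $r\le c\ell/\log\ell$ that retrieves every set must satisfy $1\le(1+\varepsilon)r\alpha^{-s}$, by Theorem 4.1. For $\alpha>\ell$, append independent Gaussian coordinates until $d=\lceil n/\ell\rceil$. This cannot increase $R_s$, and the preceding case gives $R_s\ge c\ell/\log\ell$.

For the bound $101s\ell$, use (3) with $|F|=s$, $t^2=2\ell$ and $p=\lceil100s\ell\rceil$. The first $p$ coordinates expose every $s$-set except with probability $n^se^{-p/50}\le n^{-s}$. This step is uniform in $s$.

The other upper bound matters only when it is below $101s\ell$, and then $d\ge n/O_s(\ell)$. Use (3) with $p=d$ and $t^2=2\log4\alpha$. Any fixed nonempty set of size at most $f_0=d/(8(1+t^2))$ is a face except with probability $e^{-d/50}$.

Partition the tokens into $g\le Cs\alpha\log2\alpha$ groups of size at most $f_0/s$. With high probability, every union of $s$ groups is a face. These $\binom gs\le(eg/s)^s$ faces cover all $s$-sets, and Proposition 5.1 applies. ∎

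*Proof of Theorem 5.3.* The lower bound is Theorem 3.1. For $\alpha\le\ell$, Propositions 5.1 and 5.2 give $R_1\le u+1\le402\alpha$. It remains to show that $r=\lceil20\ell/\log\ell\rceil$ suffices for $\alpha\le\ell^B$. We move the projected keys close to a sphere.

Let $x_i$ be the first $r$ coordinates of $k_i$, and put $\theta_i=x_i/|x_i|$, $\eta=r^{-1/4}$ and $\sigma=r^{-1/2}$. For a coordinate $j\le r$, define
$$\Delta_i=\theta_i(j)(\sqrt r-|x_i|),\qquad\mathcal C_j=\{y:|y_i-\Delta_i|\le\eta\text{ for all }i\}.$$
The independent variables $\sqrt r\,\theta_i(j)$ and $\sqrt r-|x_i|$ have every fixed moment bounded uniformly in $r$. Since $(|w|-\eta)_+^2\le|w|^{2+k}\eta^{-k}$, taking $k=4(B+2)$ gives
$$\mathbb E\operatorname{dist}(\sigma z,\mathcal C_j)^2=O_B\big(\sigma^2nr^{-B-2}\big).$$
Condition on the $x_i$ and let $\Xi$ contain the other $d-r$ coordinates. By Markov's inequality, the hypothesis of Lemma B.1 holds for all $j$ except with probability $O_B(\alpha r^{-B-1})=o(1)$. We obtain vectors $w_j$ with $\Xi w_j\in\mathcal C_j$. The points
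$$y_i=r^{-1/2}\big(\langle e_j+w_j,k_i\rangle\big)_{j\le r}$$
then satisfy $|y_i-\theta_i|\le\eta$ for every token.

The direction $\theta_i$ exposes $y_i$ if $\langle\theta_i,\theta_{i'}\rangle<1-2\eta$ for all $i'\ne i$. A spherical cap of angle $\omega\le\pi/2$ has measure at most $\sin^{r-1}\omega$. Some pair therefore fails with probability at most $n^2(4\eta)^{(r-1)/2}=n^{-1/2+o(1)}$. ∎

*Proof of Theorem 6.1.* For any query,
$$\mathrm{KL}\big(\mathrm{unif}_S\|\operatorname{softmax}(Kq)\big)=\log\sum_je^{\langle q,k_j\rangle}-\frac1s\sum_{i\in S}\langle q,k_i\rangle-\log s.$$
If $q$ does not $(\varepsilon/3)$-select $S$, this is at least $\log(n^{1-\varepsilon/3}/s)\ge(1-2\varepsilon/3)\mathcal E_0$. Theorem 4.1 with $\varepsilon/3$ gives the lower bound for $1\le r\le\alpha^s$. For other $r$ it is trivial.

For the upper bound, write $f=\lfloor r/(2s)\rfloor=mu+f'$ with $0\le f'<u$. Disjoint blocks of $u$ coordinates give independent uniform colorings of the tokens. Take all classes from $m$ colorings and $f'$ classes from one more. With high probability these $f\le\ell$ classes are all faces.

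A fixed $s$-set lies in none of them with probability
$$(1-u^{1-s})^m(1-f'u^{-s})\le e^{-f/u^s}.$$
Changing one token changes the uncovered fraction by at most $s/n$. By the bounded-differences inequality, this fraction is within $\varepsilon$ of its mean, simultaneously for all $r\le\ell$. Proposition 5.1 gives arbitrarily small error on the covered sets, and the zero query gives error $\mathcal E_0$ on the rest. Finally, $u\le401\alpha$. ∎

## D Proof of the Long-Context Bound

The upper bound in Theorem 7.1 was proved in Appendix C. For the lower bound, put $r=\lfloor s\ell/50\rfloor$ and $\eta=10^{-3}/\sqrt{rs}$, and note that $s\ell\le n^{1/5}$. We show that every $r$-dimensional projection places the centroid of some $s$-set inside the hull of other tokens.

Fix disjoint token blocks $B_0,\dots,B_s$, with $|B_0|=\lfloor n/2\rfloor$ and the others of size $\lfloor n/(2s)\rfloor$. For a $d\times r$ matrix $U$ with orthonormal columns, put $x_i=U^\top k_i$. Independently draw $X_j$ uniformly from $\{x_i:i\in B_j\}$, and draw $Z\sim N(0,I_r)$, whose density we call $\gamma$. Define
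$$Y=\sqrt{0.9/s}\,(X_1+\dots+X_s)+\sqrt{0.1}\,Z,\qquad Y_\rho=\rho X_0+\sqrt{1-\rho^2}\,Z.$$
We use $\rho^2=1.5/s$ and $\rho'^2=1.6/s$.

**Lemma D.1 (Uniform smoothing).** *With high probability, for every $U$, the densities of $Y$ and $Y_{\rho'}$ are within $\eta$ of $\gamma$ in $L^1$.*

*Proof.* The first step is a second-moment form of soft covering (Wyner, 1975). Both variables have the form $\theta t^{-1/2}\sum X_j+\sqrt{1-\theta^2}Z$. Here the sum is over $t\in\{1,s\}$ blocks of size $N\ge n/(4s)$, with $\theta^2\le0.9$ and $\theta^2/t\le1.6/s$. Let $p$ be the density and put $F=\|p-\gamma\|_1$.

Fix $U$. Two independent choices of one token per block agree in $J\sim\operatorname{Bin}(t,1/N)$ blocks. Over the randomness of the keys, their normalized sums are standard Gaussians with correlation $J/t$. Mehler's formula, together with $-\log(1-y)\le3y$ on $[0,0.9]$, gives
$$\mathbb E\int\frac{p^2}\gamma=\mathbb E(1-\theta^2J/t)^{-r}\le\mathbb E\,n^{J/10}\le\exp(4s^2n^{-0.9}).$$
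Hence $\mathbb EF\le3n^{-1/4}=o(\eta)$.

The $L^1$ distance between $N(\mu,\sigma^2I)$ and $N(\mu',\sigma^2I)$ is at most $|\mu-\mu'|/\sigma$. So $F$ is $6\sqrt{s/n}$-Lipschitz in $KU$ for the Frobenius norm. Gaussian concentration gives $\Pr(F>\eta/2)\le\exp(-\eta^2n/(Cs))$.

Changing $U$ by $\delta$ in operator norm changes $F$ by at most $18\sqrt{rs}\,\delta$. A net with $\delta=\eta/(36\sqrt{rs})$ has at most $n^{dr}$ elements. The union bound tends to zero because $\alpha/(r^2s^2\ell)\to\infty$. ∎

*Proof of Theorem 7.1.* Assume the conclusion of Lemma D.1 and fix any $U$. Let $p$ be the density of $Y_\rho$. This variable has the law of $\sqrt{15/16}\,Y_{\rho'}+Z'/4$ for an independent standard Gaussian $Z'$, and the same operation preserves $\gamma$. Therefore
$$\|p-\gamma\|_1\le\eta,\qquad\int|\nabla(p-\gamma)|\le4\sqrt r\,\eta.$$

Let $H=\operatorname{conv}\{x_i:i\in B_0\}$ and $m(y)=\mathbb E[X_0\mid Y_\rho=y]\in H$. Differentiating $p$ gives Tweedie's identity $\rho m(y)=y+(1-\rho^2)\nabla p(y)/p(y)$. Since $\nabla\gamma=-y\gamma$,
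$$m(y)-\rho y=\frac{1-\rho^2}{\rho}\cdot\frac{\nabla(p-\gamma)(y)+y\,(p-\gamma)(y)}{p(y)}.$$
It follows that
$$\int_{|y|\le10\sqrt r}|m(y)-\rho y|\,p(y)\,dy\le14\sqrt{rs}\,\eta=0.014.$$

Consider the convex set $A=\{y:\operatorname{dist}(\rho y,H)\le0.1\}$. By Markov's inequality, $\Pr(Y_\rho\notin A)\le0.14+0.01+\eta$. Hence $\Pr(Y\notin A)\le0.15+3\eta<1/2$.

There is thus a choice of $X_1,\dots,X_s$ and $Z$ for which $Y\in A$ under both signs of $Z$. The midpoint of these two points also lies in $A$. If $S$ is the chosen token set and $\bar x$ is its projected centroid, this says
$$\operatorname{dist}(\sqrt{1.35}\,\bar x,H)\le0.1.$$

Suppose a unit query $Uq$ retrieves $S$, and let $h=\max_{x\in H}\langle q,x\rangle$. Since $S$ is disjoint from $B_0$, we have $h\le\langle q,\bar x\rangle$. Thus $\sqrt{1.35}\,h\le h+0.1$, which gives $h<1$.

On the other hand, halfspaces in $\mathbb R^d$ have VC dimension $d+1=o(n)$. By uniform convergence, with high probability every unit query gives score at least one to a fraction $\Pr(z\ge1)-o(1)$ of the tokens in $B_0$. So $h\ge1$, a contradiction. No subspace of dimension at most $r$ retrieves every $s$-set, and $R_s\ge r+1>s\ell/50$. ∎
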